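\documentclass[9pt,final,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\mbb}{\mathbb}
\newcommand{\gain}[1]{\|#1\|_\star}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Predictive control of linear systems with unreliable preview information: the price of a nominal formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much robustness a predictive controller loses by trusting a disturbance forecast that may be revised. The plant is linear and time-invariant, with $n$ states and $m$ inputs, and its state and current disturbance are known. Robustness is measured by the worst-case peak Euclidean norm of an output. The forecast uncertainty is arbitrary, except that each forecast must be able to come true. We prove that the unconstrained nominal predictive law, with the matching quadratic cost, is within a factor $(2n+1)^2$ of the best causal controller designed for the uncertainty, whatever the horizon and the time constants of the plant. For compact, symmetric, convex constraints this gives a recursive feasibility margin, at a further factor of at most $\sqrt{n+m}$. A linear filter of the forecast revisions lowers $(2n+1)^2$ to $O(n\log 2n)$, again with no knowledge of the uncertainty. In the worst case over plants and horizons, no memoryless linear law does better than $(2n+1)^2-1$, and no controller that is not given the uncertainty does better than $n$.
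\end{abstract}

\section{Introduction}

Robust model predictive control (MPC) starts from a description of the uncertainty and builds its guarantees around it~\cite{MSR}. Nominal MPC needs no such description. What is known of its robustness is mostly qualitative: under suitable conditions, sufficiently small perturbations are tolerated~\cite{GMTT,Limon}. A statement of this kind does not say whether a robust design would tolerate twice as much or a million times as much.

The question matters particularly when the controller receives a forecast of the disturbance. The uncertainty then lies in how the forecast will change, and the designer often has no model of this. Baldivieso Monasterios and Trodden~\cite{BT} place the forecast in a nominal formulation, hold its last value beyond the horizon, and translate the cost to an equilibrium for that value. They study robustness under a bound on the revision made at each step. They observe that their condition is not constructive, and contrast it with the guarantees that robust MPC has by design. The size of the gap between the two approaches is left open.

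Later work has quantified other aspects of preview. For exact forecasts, convergence with the preview length is known for invariant sets~\cite{LO} and for $H_\infty$ performance~\cite{LS}. For inexact forecasts, regret and tracking error have been bounded in terms of the forecast error~\cite{Lin,YL}. The closest work in aim is~\cite{Li}, which adapts the confidence placed in an untrusted forecast. These bounds for inexact forecasts have constants that depend on the conditioning or the decay rate of the plant. For a given disturbance set, the optimal peak can be approached by set-valued methods~\cite{Shamma}. Approximation ratios against fully adaptive policies are known for multistage covering problems~\cite{TWS}, but those policies use the uncertainty set, and the general ratio grows with the horizon.

The aim of this note is to compare a single controller, which is told nothing about the reliability of the forecast, with the best causal controller for \emph{each} description of that reliability. We call the worst ratio of their peak outputs the \emph{price} of the controller. The descriptions need not be convex, symmetric or stationary. We require only that revisions may stop at any time, as they may in~\cite{BT}.

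For a linear time-invariant plant with $n$ states, and peaks measured in a Euclidean norm, the contributions are as follows.
\begin{enumerate}
\item The unconstrained nominal MPC law, with the square of that norm as its stage cost, has price at most $(2n+1)^2$. No other property of the plant or the forecast enters. A recursive feasibility margin follows for the constrained controller.
\item Adding a linear filter of the revisions reduces the price to $O(n\log 2n)$. This is the main result.
\item There are plants on which every memoryless linear law has price at least $(2n+1)^2-1-\varepsilon$ for long horizons, and every controller has price at least $n-\varepsilon$.
\end{enumerate}
In the worst case, then, retuning the quadratic weights gains almost nothing. Remembering earlier forecasts gains nearly a factor $n$, and is optimal up to a logarithm.

Several classical tools are used. They are the linear-quadratic preview law~\cite{TW}, the inner function of the optimal regulator~\cite{ZDG}, the comparison of peak and RMS gains of Boyd and Doyle~\cite{BD}, Potapov's factorization~\cite{Potapov,AJL}, and a matrix form of Carleson's formula for the Dirichlet integral~\cite{Carleson}. Comparison with a noncausal law through a factorization is familiar from regret-optimal control~\cite{GH}. To our knowledge, the comparison through frozen forecasts, the filter construction and the lower bounds are new.

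Section~\ref{sec:setup} states the problem. Section~\ref{sec:mod} modifies the feedforward term of the nominal law. Section~\ref{sec:main} contains the main results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

\emph{Notation and basic definitions}: $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced matrix norm. A PC-set is a compact convex set with the origin in its interior. The unit circle is $\mbb T$, and integrals over it use normalized arc length. A matrix function $F(\zeta)=\sum_{i\in\mbb Z}F_i\zeta^i$ on $\mbb T$ acts on sequences by $(F*v)(k)=\sum_iF_iv(k-i)$, and $F^*$ is its pointwise conjugate transpose. We write
\[
\gain F\triangleq\sup_{|\mu|=1}\sum_i|\mu^*F_i|,
\]
so that $\sup_k|(F*v)(k)|\le\gain F\sup_k|v(k)|$. A \emph{filter} is a scalar rational function with no poles in $|\zeta|\le1$. It is therefore causal and stable. Degree means McMillan degree.

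\section{Problem setup and nominal formulation}\label{sec:setup}

\subsection{System and forecast description}

Consider
\begin{equation}\label{eq:sys}
x^+=Ax+Bu+w,\qquad y=Cx+Du,\qquad x(0)=x_0,
\end{equation}
with $x,w\in\mbb R^n$ and $u\in\mbb R^m$. The objective is to keep $x$ bounded and the peak of $|y|$ small.

\begin{assumption}[Optimal regulator]\label{as:ric}
$D$ has full column rank. There are $P\succeq0$ and $K$ such that $\Phi\triangleq A+BK$ is Schur and, with $C_K\triangleq C+DK$,
\begin{equation}\label{eq:ric}
P=C_K^\top C_K+\Phi^\top P\Phi,\qquad D^\top C_K+B^\top P\Phi=0.
\end{equation}
\end{assumption}

This says that the Riccati equation for the cost $|y|^2$ has a stabilizing solution. It holds if $(A,B)$ is stabilizable and $|y|^2$ is positive definite in $(x,u)$. It also holds for $y=u$ if $(A,B)$ is stabilizable and $A$ has no eigenvalue on $\mbb T$~\cite{ZDG}. Put $R\triangleq D^\top D+B^\top PB$.

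\begin{assumption}[Available information]\label{as:info}
At time $k$ the controller knows $x(k)$ and receives a forecast $\mb w(k)=\{w(0|k),\dots,w(N-1|k)\}$. Its first entry is the disturbance $w(k)$.
\end{assumption}

Both assumptions are in force throughout. As in~\cite{BT}, a forecast is continued by holding its last entry $w_f$. Its \emph{tail} $\tilde{\mb w}$ is obtained by dropping the first entry and repeating the last.

A \emph{stream} is a sequence $\omega=(\mb w(0),\mb w(1),\dots)$. The stream \emph{frozen at} $\tau$, written $\omega^\tau$, agrees with $\omega$ up to time $\tau$ and is updated by taking tails afterwards. In $\omega^\tau$, the forecast issued at time $\tau$ comes true.

\begin{definition}[Forecast model]\label{def:model}
A forecast model is a nonempty set $\mc S$ of streams such that $\omega^\tau\in\mc S$ for all $\omega\in\mc S$ and $\tau\ge0$.
\end{definition}

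The uncertainty in~\cite{BT} has the form
\begin{equation}\label{eq:BT}
\mb w\in\mbb W^{N-1}\times\mbb W_f,\qquad \mb w^+-\tilde{\mb w}\in\Delta\mc W,
\end{equation}
with $\mbb W_f\subseteq\mbb W$. It is a forecast model whenever $0\in\Delta\mc W$. So are error bounds that depend on the lead time, limits on the number of revisions, and budgets on their total size.

\subsection{The price of a controller}

A \emph{policy} $\pi$ is any rule that determines $u(k)$ from $x_0$ and $\mb w(0),\dots,\mb w(k)$. It may be nonlinear and time-varying. Let $J(\pi,x_0,\omega)$ be $\sup_k|y(k)|$ if the resulting state is bounded, and $+\infty$ otherwise. The best peak that any robust design can guarantee is
\[
\gamma(x_0,\mc S)\triangleq\inf_\pi\sup_{\omega\in\mc S}J(\pi,x_0,\omega).
\]

\begin{definition}[Price]
The price of $\pi$ is the least $\rho\in[0,\infty)$ such that
\[
\sup_{\omega\in\mc S}J(\pi,x_0,\omega)\le\rho\,\gamma(x_0,\mc S)
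\]
for every $x_0$ and every forecast model $\mc S$ with $\gamma(x_0,\mc S)<\infty$. If there is no such $\rho$, the price is infinite.
\end{definition}

The policy on the left is fixed, while the one defining $\gamma$ is chosen anew for each model.

\subsection{A nominal MPC formulation}\label{sec:mpc}

Given $(x,\mb w)$, the nominal controller minimizes
\begin{equation}\label{eq:cost}
\sum_{i=0}^{N-1}|y(i)-y_f|^2+(x(N)-x_f)^\top P(x(N)-x_f)
\end{equation}
along the predictions of~\eqref{eq:sys} and applies the first input. Here $y_f=Cx_f+Du_f$, where
\begin{gather*}
x_f=(I-\Phi)^{-1}(B\varphi_f+w_f),\qquad u_f=Kx_f+\varphi_f,\\
\varphi_f=-R^{-1}B^\top(I-\Phi^\top)^{-1}Pw_f .
\end{gather*}
This is the translated cost of~\cite{BT} with one change. The term $\varphi_f$, absent there, selects the equilibrium for $w_f$ that has the smallest $|y_f|$.

Without constraints, dynamic programming gives the standard preview law~\cite{TW}
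\begin{equation}\label{eq:nom}
u(k)=Kx(k)-R^{-1}B^\top\sum_{i\ge0}(\Phi^\top)^iPw(i|k).
\end{equation}
The optimal plan is unique. Continued by the terminal law $u=u_f+K(x-x_f)$, it is the trajectory that~\eqref{eq:nom} produces when the stream is frozen at $k$.

The \emph{constrained} controller also imposes $(x(i),u(i))\in\mbb X\times\mbb U$ and $x(N)\in\mbb X_f(w_f)$. We take $\mbb X_f(w_f)$ to be the set of all states from which the terminal law satisfies the constraints under the constant disturbance $w_f$.

\section{Modifications to the feedforward term}\label{sec:mod}

In this section we express the difference between~\eqref{eq:nom} and any other policy through the outputs of that policy. The same expression applies to a larger family of laws, which use earlier forecasts as well as the latest one.

\subsection{The inner function of the regulator}

Define $\Theta(\zeta)=\sum_{i\ge0}\Theta_i\zeta^i$ by
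\[
\Theta_0=DR^{-1/2},\qquad\Theta_i=C_K\Phi^{i-1}BR^{-1/2}\quad(i\ge1).
\]
It maps $R^{1/2}(u-Kx)$ to $y$ and has degree at most $n$.

\begin{lemma}[Distance from the preview law]\label{lem:id}
Every solution of~\eqref{eq:sys} with $x$, $w$ and $y$ bounded on $[s,\infty)$ satisfies
\[
\sum_{i\ge0}\Theta_i^\top y(s+i)=R^{1/2}\bigl(u(s)-Kx(s)-\varphi(s)\bigr),
\]
where $\varphi(s)=-R^{-1}B^\top\sum_{i\ge0}(\Phi^\top)^iPw(s+i)$. Moreover, $\Theta^*\Theta=I$ on $\mbb T$.
\end{lemma}

The next lemma is the Hankel operator estimate of~\cite{BD}, in the form that we need.

\begin{lemma}[Coefficients of a rational function]\label{lem:BD}
Let $f$ be a rational row vector of degree at most $d$, with $|f|\le M$ on $\mbb T$. Then
\[
|f_0|\le M,\qquad\sum_{i\ne0}|f_i|\le2dM,\qquad\sum_i|i|\,|f_i|^2\le dM^2 .
\]
In particular, $\gain\Theta$ and $\gain{\Theta^*}$ are at most $2n+1$.
\end{lemma}

\subsection{Filtering the revisions}

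For $\tau\ge0$, let $w^\tau$ be the disturbance sequence of $\omega^\tau$. It consists of the actual disturbances up to time $\tau$, followed by the forecast. Extend it by $w^\tau(-1)=x_0$ and $w^\tau(s)=0$ for $s<-1$. For $\tau<0$ put $w^\tau\equiv0$. For $s\le\tau$, define
\[
\varphi(s|\tau)\triangleq-R^{-1}B^\top\sum_{i\ge0}(\Phi^\top)^iPw^\tau(s+i).
\]
This is the feedforward that should have been used at time $s$, judged by what is known at time $\tau$. The nominal law is $u(k)=Kx(k)+\varphi(k|k)$.

Take finitely many pairs of filters $(\alpha_q,\beta_q)$ with
\begin{equation}\label{eq:bez}
\sum_q\alpha_q(\zeta)\beta_q(\zeta)=1,
\end{equation}
and put $c_{ab}=\operatorname{Re}\sum_q\alpha_{q,a}\beta_{q,b}$. The \emph{filtered law} is
\begin{equation}\label{eq:filt}
u(k)=Kx(k)+\sum_{a,b\ge0}c_{ab}\,\varphi(k-a-b\,|\,k-a).
\end{equation}
By~\eqref{eq:bez}, it differs from the nominal law by
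\begin{equation}\label{eq:corr}
\sum_{a,b\ge0}c_{ab}\bigl[\varphi(k-a-b\,|\,k-a)-\varphi(k-a-b\,|\,k)\bigr].
\end{equation}
The correction is thus driven only by revisions, with the initial data counted as the first revision. The single pair $\alpha=\beta=1$ gives back~\eqref{eq:nom}.

\begin{proposition}[Price of a filtered law]\label{prop:price}
The price of~\eq{eq:filt} is at most
\[
1+\sum_q\gain{\alpha_q\Theta}\,\gain{\beta_q\Theta^*}.
\]
\end{proposition}

The reason is that a robust policy must be prepared for the current forecast to come true. By Lemma~\ref{lem:id}, applied to that hypothetical trajectory, its input is already close to the one that the nominal law would apply in the same state.

\section{Feasibility and inherent robustness under revised forecasts}\label{sec:main}

\subsection{The nominal controller}

\begin{theorem}[Price of nominal MPC]\label{thm:nom}
For every $N$, the price of the nominal law~\eqref{eq:nom} is at most $(2n+1)^2$.
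\end{theorem}

Now let $\mbb X$ and $\mbb U$ be symmetric PC-sets, and let $(A,B)$ be stabilizable. By John's theorem~\cite{John}, the weights $(C,D)$ can be chosen so that
\begin{equation}\label{eq:john}
\{|Cx+Du|\le1\}\subseteq\mbb X\times\mbb U\subseteq\{|Cx+Du|\le\theta\}
\end{equation}
with $\theta\le\sqrt{n+m}$. For box constraints, it is enough to divide each variable by its limit.

\begin{corollary}[Recursive feasibility]\label{cor:feas}
Let~\eqref{eq:john} hold. Suppose that some policy satisfies the constraints from $x_0$ for every stream in a forecast model $\mc S$. If
\[
0\le\lambda\le\frac1{\theta(2n+1)^2},
\]
then, from $\lambda x_0$ and for every stream in $\lambda\mc S$, the constrained nominal controller is feasible and satisfies the constraints at all times.
\end{corollary}

For~\eqref{eq:BT}, the model $\lambda\mc S$ is obtained by scaling $\mbb W$, $\mbb W_f$ and $\Delta\mc W$ together. The inherent margin of the nominal controller is therefore at least an explicit fraction of the best margin attainable. No level set of a value function has to be computed.

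\subsection{The controller with filtered revisions}

\begin{theorem}[A nearly linear price]\label{thm:filt}
There is an absolute constant $c$ with the following property. For every plant satisfying Assumption~\ref{as:ric}, there are filters obeying~\eqref{eq:bez} for which the law~\eqref{eq:filt} has price at most
\[
c\,n\log2n
\]
for every $N$. The filters depend only on $n$ and the poles of $\Theta$.
\end{theorem}

The square in Theorem~\ref{thm:nom} arises because a forecast error on any of $n$ time scales can excite a response on any other. The filters separate the time scales and so remove these cross terms. They must do so causally. Their number must also stay proportional to $n$, however far apart the scales lie. The construction, given in Appendix~\ref{app:filt}, uses a tree of clusters of the closed-loop poles.

\begin{remark}[Stability]
If the revisions stop, the forecast is constant after $N$ further steps, and~\eqref{eq:corr} decays exponentially because the filters are stable. Since $\Phi$ is Schur, both laws then drive $(x,u)$ exponentially to $(x_f,u_f)$.
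\end{remark}

\subsection{Limits on any controller}

\begin{theorem}[Lower bounds]\label{thm:low}
For every $n\ge1$ and $\varepsilon>0$, there is a reachable plant with $n$ states, one input and $y=u$, satisfying Assumption~\ref{as:ric}, such that:
\begin{enumerate}
\item[(i)] for all sufficiently large $N$, every law $u=Hx+F\mb w$, with constant matrices $H$ and $F$, has price at least $(2n+1)^2-1-\varepsilon$;
\item[(ii)] for all $N\ge2$, every policy has price at least $n-\varepsilon$.
\end{enumerate}
\end{theorem}

Part (i) covers unconstrained nominal MPC with any quadratic weights and any linear choice of target equilibrium. With Theorem~\ref{thm:nom}, it determines the worst-case price of memoryless linear laws to within $1$. Part (ii) shows that Theorem~\ref{thm:filt} is optimal up to its logarithm, even among nonlinear and adaptive policies.

\begin{remark}[Scope]
In the range certified by Corollary~\ref{cor:feas}, the constraints do not alter the optimal plan. We make no claim about operation outside that range, and part (i) of Theorem~\ref{thm:low} does not apply to it. The models used for part (ii) are not of the form~\eqref{eq:BT}: they specify the times at which unforecast disturbances may occur.
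\end{remark}

\section{Illustrative examples}\label{sec:ex}

Proposition~\ref{prop:price} can be evaluated for a given plant. Take the double integrator of~\cite{BT},
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0.5\\1\end{bmatrix},\qquad|y|^2=|x|^2+u^2 .
\]
Numerical summation gives $\sum_i|\Theta_i|\approx2.13$, so the price of nominal MPC is below $5.6$ for every horizon.

The plants of Theorem~\ref{thm:low} lie at the other extreme. They have $n$ slowly unstable modes on widely separated time scales:
\begin{equation}\label{eq:casc}
x_j^+=\frac{x_j-(1-r_j)u}{r_j}+w_j,\qquad r_j=1-\Lambda^{-j},
\end{equation}
for $j=1,\dots,n$, with $y=u$ and $\Lambda$ large. Suppose that the disturbance and its forecasts enter through the input channel and have size at most $1$. Cancelling the current disturbance gives peak $1$. The nominal law, however, can be led by inaccurate forecasts to a peak of about $4n(n+1)$. The filtered law keeps the peak at $O(n\log2n)$ without being told that the forecasts are useless.

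This plant also shows why Definition~\ref{def:model} is needed. Consider a single stream containing one late disturbance that is never forecast. A policy designed for this stream alone can prepare with an arbitrarily small input, since the plant is unstable. A policy of finite price must remain at rest until the disturbance arrives, and then needs an input that is bounded away from zero. If the frozen streams could be left out of a model, no policy would have a finite price.

\section{Conclusions}\label{sec:conc}

For linear time-invariant plants and Euclidean peak criteria, the robustness lost by a nominal use of preview is bounded in terms of the state dimension alone, provided that each forecast may come true. The worst-case loss is quadratic for the standard controller, and no memoryless linear law avoids this. Filtering the revisions makes the loss nearly linear, which is close to the best possible without a model of the uncertainty. It remains open whether the logarithm in Theorem~\ref{thm:filt}, or the factor $\theta$ in Corollary~\ref{cor:feas}, can be removed.

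\appendix

\subsection{Proofs of Lemmas~\ref{lem:id} and~\ref{lem:BD}}

Put $\nu=u-Kx$, so that $y=C_Kx+D\nu$ and $x^+=\Phi x+B\nu+w$. By~\eqref{eq:ric},
\begin{align*}
C_K^\top y&=Px-\Phi^\top P(x^+-w),\\
D^\top y&=R\nu-B^\top P(x^+-w).
\end{align*}
The first identity telescopes to
\begin{multline*}
\sum_{i\ge0}(\Phi^\top)^iC_K^\top y(s+1+i)\\
=Px(s+1)+\sum_{i\ge1}(\Phi^\top)^iPw(s+i).
\end{multline*}
Multiply this by $B^\top$ and add the second identity at time $s$. The right side becomes $R(\nu(s)-\varphi(s))$, and multiplication by $R^{-1/2}$ gives the formula in Lemma~\ref{lem:id}. Applied to impulse responses with $w=0$, the formula gives $\Theta^*\Theta=I$.

For Lemma~\ref{lem:BD}, the bound on $f_0$ is immediate. The block Hankel matrices $(f_{i+j+1})_{i,j\ge0}$ and $(f_{-i-j-1})_{i,j\ge0}$ have norm at most $M$, and their ranks sum to at most $d$. The nuclear norm of a block matrix dominates the sum of the norms along any one block diagonal. Using the main diagonal and the one above it gives the second bound. The squared Frobenius norms give the third. \hfill$\blacksquare$

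\subsection{Proofs of Proposition~\ref{prop:price}, Theorem~\ref{thm:nom} and Corollary~\ref{cor:feas}}

Let $\pi$ satisfy $J(\pi,x_0,\cdot)\le\gamma'<\infty$ on $\mc S$, and fix $\omega\in\mc S$. Write $(x,u,y)$ for the response of $\pi$ to $\omega$, and $(x^\tau,u^\tau,y^\tau)$ for its response to $\omega^\tau$. Extend these by zero to negative times. For $\tau<0$, let $(x^\tau,u^\tau,y^\tau)$ be identically zero.

Then $(x^\tau,u^\tau)$ solves the state equation on $\mbb Z$ with disturbance $w^\tau$. Since $\omega^\tau\in\mc S$, we have $|y^\tau|\le\gamma'$. By causality, $(x^\tau,u^\tau)$ agrees with $(x,u)$ up to time $\tau$. With $\nu=u-Kx$, Lemma~\ref{lem:id} therefore gives
\[
(\Theta^**y^\tau)(s)=R^{1/2}\bigl(\nu(s)-\varphi(s|\tau)\bigr),\qquad s\le\tau .
\]
Define $e_q(\tau)=\bigl((\beta_q\Theta^*)*y^\tau\bigr)(\tau)$. Then $|e_q|\le\gain{\beta_q\Theta^*}\gamma'$, and
\[
e_q(\tau)=R^{1/2}\sum_{b\ge0}\beta_{q,b}\bigl(\nu(\tau-b)-\varphi(\tau-b|\tau)\bigr).
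\]
Let $\bar\nu$ be the double sum in~\eqref{eq:filt}. By~\eqref{eq:bez},
\[
\operatorname{Re}\sum_q\alpha_q*e_q=R^{1/2}(\nu-\bar\nu).
\]
In particular, $\nu-\bar\nu$ is bounded.

The response $(\bar x,\bar y)$ of~\eqref{eq:filt} has the same initial state and disturbance as $(x,y)$. Hence $(\bar x-x)^+=\Phi(\bar x-x)+B(\bar\nu-\nu)$. It follows that $\bar x$ is bounded and
\[
\bar y=y-\operatorname{Re}\sum_q(\alpha_q\Theta)*e_q .
\]
Taking norms and letting $\gamma'\downarrow\gamma(x_0,\mc S)$ proves Proposition~\ref{prop:price}.

For the nominal law there is a single sequence $e$, and $y^k(k)=y(k)$. Thus
\begin{multline*}
\bar y(k)=(I-\Theta_0\Theta_0^\top)y(k)-\Theta_0\sum_{i\ge1}\Theta_i^\top y^k(k+i)\\
-\sum_{a\ge1}\Theta_ae(k-a).
\end{multline*}
Since $\|\Theta_0\|\le1$, Lemma~\ref{lem:BD} bounds the three terms by $\gamma'$, $2n\gamma'$ and $2n(2n+1)\gamma'$. Their sum is $(2n+1)^2\gamma'$, which proves Theorem~\ref{thm:nom}.

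In Corollary~\ref{cor:feas}, \eqref{eq:john} and linearity give $\gamma(\lambda x_0,\lambda\mc S)\le\lambda\theta$. The law~\eqref{eq:nom} therefore keeps $|y|\le1$, and so satisfies the constraints, on every stream in $\lambda\mc S$. Its plan at time $k$, continued by the terminal law, is its response to $\omega^k\in\lambda\mc S$. That plan consequently meets the stage and terminal constraints. By induction on $k$, it is also the optimal plan of the constrained controller. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:filt}}\label{app:filt}

All implied constants in this proof are absolute. Put $\Lambda=(2n)^{c_0}$, where $c_0\ge4$. Call a quantity \emph{negligible} if it is $O(n^p/\Lambda)$ for an absolute $p$ that does not depend on $c_0$, and write $\approx$ for a negligible difference. Only finitely many such estimates are made. We can therefore fix an absolute $c_0$ for which every negligible quantity is at most $1$.

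By Lemma~\ref{lem:BD}, if each row combination $\mu^*F$ has degree $O(n)$, then
\begin{equation}\label{eq:neg}
F\approx0\text{ on }\mbb T\quad\Longrightarrow\quad\gain F\approx0 .
\end{equation}

A stable rational matrix of degree $d$ that is isometric on $\mbb T$ is a product of $d$ Blaschke--Potapov factors and a constant isometry~\cite{Potapov,AJL}. Thus $\Theta=\Pi_1\cdots\Pi_dV$, with $d\le n$ and
\[
\Pi_j=I+(b_j-1)E_j,\qquad b_j(\zeta)=\frac{\zeta-a_j}{1-\bar a_j\zeta}.
\]
Here $|a_j|<1$, and $E_j$ is an orthogonal projection of rank one. If $d=0$, the pair $\alpha=\beta=1$ suffices, so assume $d\ge1$. Put $\delta_j=1-|a_j|$. For $\zeta,\zeta'\in\mbb T$,
\[
\|\Pi_j(\zeta)-\Pi_j(\zeta')\|=\frac{(1-|a_j|^2)\,|\zeta-\zeta'|}{|\zeta-a_j|\,|\zeta'-a_j|}.
\]
Hence, over any set $\Omega\subseteq\mbb T$, the factor $\Pi_j$ varies by at most
\begin{equation}\label{eq:osc}
4\min\{\delta_j,\diam\Omega\}/\dist(a_j,\Omega).
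\end{equation}

\emph{Step 1: a tree of clusters.} Let $t_l=4\Lambda^{-l}$ for $l\ge0$. Among the points $a_j$ with $\delta_j\le t_l$, join two if they are at most $t_l$ apart. The connected components are the \emph{nodes} of level $l$. Each node of level $l+1$ lies in a unique node of level $l$, its parent. This gives a finite tree with one root at level $0$.

For a node $v$ of level $l$, let
\[
\Omega_v=\{\zeta\in\mbb T:\dist(\zeta,v)\le t_l/2\}.
\]
These sets are disjoint within a level and nested along the tree. For the root, $\Omega_v=\mbb T$. The nodes with $\zeta\in\Omega_v$ therefore form a path from the root, ending at some level $l(\zeta)$. Call its last three nodes (or all of them, if there are fewer) the \emph{tip} of $\zeta$.

The nodes that consist of one given set of points form a path, which we call a \emph{chain}. Any two such sets are nested or disjoint, so there are at most $2n$ chains. Every node of a chain except the last has exactly one child. Delete the first six and the last six nodes of a chain, and call what remains, if anything, a \emph{neck}. Let $\mc Q_l$ be the set of nodes of level $l$ that lie in no neck.

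The necks and the nonempty sets $\mc Q_l$ partition the tree into $O(n)$ \emph{blocks}. For a block $\mc Q$, let $\mc Q^+$ consist of its nodes together with their ancestors and descendants within two levels.

\emph{Step 2: the filters.} Put $U_v=1$ for the root. For $v$ of level $l\ge1$, choose one point in each grandchild of $v$, and let $s$ run over the radial projections of these points onto $\mbb T$. With $t=t_{l+1}$, define
\[
U_v=1-\prod_s\eta_s,\qquad\eta_s(\zeta)=\frac{(1-t/2)(1-\bar s\zeta)}{1-(1-t)\bar s\zeta}.
\]
An empty product is $1$. Each $\eta_s$ equals $(1+b)/2$ for a Blaschke factor $b$ with $b(0)=1-t$. On $\mbb T$, direct calculation gives
\begin{equation}\label{eq:eta}
\begin{gathered}
|\eta_s|\le\min\Bigl\{1,\frac{|\zeta-s|}t\Bigr\},\qquad|1-\eta_s|\le\frac{2t}{|\zeta-s|},\\
\int|1-\eta_s|^2=\frac t2,\qquad\int|\eta_s'|^2\le\frac2t .
\end{gathered}
\end{equation}
If $\zeta\notin\Omega_v$, then $|\zeta-s|\ge t_l/4$ for every $s$. If $\zeta\in\Omega_{v''}$ for a grandchild $v''$, then $|\zeta-s|\le2nt_{l+2}$ for one $s$. Therefore $|U_v|\le2$ everywhere, $U_v\approx0$ outside $\Omega_v$, and $U_v\approx1$ on each such $\Omega_{v''}$.

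For a set $\mc Q$ of nodes, define the filter
\begin{equation}\label{eq:chi}
\chi_{\mc Q}=\sum_v\bigl(1_{\mc Q}(v)-1_{\mc Q}(\text{parent of }v)\bigr)U_v,
\end{equation}
where the second indicator is zero for the root. Summing over the blocks gives $\sum_{\mc Q}\chi_{\mc Q}=1$ exactly.

We next count terms and degrees. For a neck, $\chi_{\mc Q}$ and $\chi_{\mc Q^+}$ each have two terms, of degree one. For $\mc Q_l$, the terms of these two filters and their factors $\eta_s$ are indexed by nodes within five edges of $\mc Q_l$. Each chain has at most $22$ nodes within five edges of a node that lies in no neck. Each such node is used for $O(1)$ values of $l$. Hence the filters $\chi_{\mc Q}$ and $\chi_{\mc Q^+}$ have, over all blocks, $O(n)$ terms in total, and
\begin{equation}\label{eq:deg}
\sum_{\mc Q}(\deg\chi_{\mc Q}+\deg\chi_{\mc Q^+})=O(n).
\end{equation}

Fix $\zeta\in\mbb T$. Then $U_v(\zeta)\approx0$ for $v$ off the path of $\zeta$. Also $U_v(\zeta)\approx1$ for $v$ on the path, except possibly at its last two nodes. The sum~\eqref{eq:chi} telescopes along the path. So, if $\mc R$ is $\mc Q$ or $\mc Q^+$ for some block, then $\chi_{\mc R}(\zeta)=O(1)$ and
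\begin{equation}\label{eq:tip}
\chi_{\mc R}(\zeta)\approx
\begin{cases}
1&\text{if the tip of $\zeta$ lies in $\mc R$},\\
0&\text{if the tip of $\zeta$ misses $\mc R$}.
\end{cases}
\end{equation}

Take one pair $(\alpha,\beta)=(\chi_{\mc Q},\chi_{\mc Q^+})$ for each block. Take one further pair $(\alpha_0,1)$, where
\[
\alpha_0=\sum_{\mc Q}\chi_{\mc Q}(1-\chi_{\mc Q^+}).
\]
Then~\eqref{eq:bez} holds. A tip that meets $\mc Q$ lies in $\mc Q^+$, so $\alpha_0\approx0$ on $\mbb T$. By~\eqref{eq:deg} and~\eqref{eq:neg}, this further pair contributes negligibly in Proposition~\ref{prop:price}.

\emph{Step 3: necks.} Let the neck $\mc Q$ occupy levels $l_1,\dots,l_2$, and let $S$ be its set of points. Let $\chi$ be $\chi_{\mc Q}$ or $\chi_{\mc Q^+}$. It is negligible outside the set $\Omega$ of points whose tips meet $\mc Q^+$. For $\zeta\in\Omega$,
\[
\dist(\zeta,S)\le t_{l_1-2}/2,\qquad l(\zeta)\le l_2+4 .
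\]
In particular, $\diam\Omega\le nt_{l_1-2}$.

Recall that the chain of $S$ covers levels $l_1-6,\dots,l_2+6$. If $a_j\in S$, then $\delta_j\le t_{l_2+6}$ and $\dist(a_j,\Omega)\ge t_{l_2+5}/2$. If $a_j\notin S$, then $\delta_j>t_{l_1-3}$ or $\dist(a_j,S)>t_{l_1-3}$. In either of these cases, $\dist(a_j,\Omega)\ge t_{l_1-3}/2$. By~\eqref{eq:osc}, every factor of $\Theta$ varies negligibly over $\Omega$.

Thus $\chi\Theta\approx\chi W$ and $\chi\Theta^*\approx\chi W^*$ on $\mbb T$, for a constant isometry $W$. Since $\deg\chi\le2$, Lemma~\ref{lem:BD} and~\eqref{eq:neg} show that $\gain{\chi\Theta}$ and $\gain{\chi\Theta^*}$ are $O(1)$. The necks together contribute $O(n)$.

\emph{Step 4: the remaining blocks.} Let $\chi$ be $\chi_{\mc Q_l}$ or $\chi_{\mc Q_l^+}$. Define
\[
\mc E(\chi)=\deg\chi+\sum_{j=1}^d\int|\chi|^2p_j,\qquad p_j(\zeta)=\frac{1-|a_j|^2}{|\zeta-a_j|^2}.
\]
We claim that
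\begin{equation}\label{eq:claim}
\gain{\chi\Theta}+\gain{\chi\Theta^*}=O\Bigl(1+\sqrt{\mc E(\chi)\log\Lambda}\Bigr).
\end{equation}

By~\eqref{eq:tip}, $\chi$ is negligible outside $\Omega=\{\zeta:l(\zeta)\le l+4\}$. If $\delta_j\le t_{l+6}$, then $\dist(a_j,\Omega)\ge t_{l+5}/2$, so $\Pi_j$ varies negligibly over $\Omega$. Replace each such factor by its value at one point of $\Omega$ (or of $\mbb T$, if $\Omega$ is empty). Call the resulting product $\tilde\Theta$. By~\eqref{eq:neg}, it suffices to bound $\sum_i|f_i|$ for $f=\chi\mu^*\tilde\Theta$ and for $f=\chi\mu^*\tilde\Theta^*$, where $|\mu|=1$.

Set $I_1=\lfloor1/t_{l-2}\rfloor$ if $l\ge3$, and $I_1=0$ otherwise. Set $I_2=\lceil1/t_{l+7}\rceil$. The terms $U_v$ in $\chi$ have levels between $l-2$ and $l+3$.

For $l\ge3$, \eqref{eq:eta} gives $\int|f|^2=O(n^4t_{l-1})$. By the Cauchy--Schwarz inequality,
\[
\Bigl(\sum_{|i|\le I_1}|f_i|\Bigr)^2\le(2I_1+1)\int|f|^2\approx0 .
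\]
For $l\le2$, the sum is $|f_0|=O(1)$.

Each factor retained in $\tilde\Theta$ has $\int|b_j'|^2\le2/\delta_j\le2/t_{l+6}$. With~\eqref{eq:eta}, this gives $\int|f'|^2=O(n^4/t_{l+6})$. Hence
\[
\Bigl(\sum_{|i|>I_2}|f_i|\Bigr)^2\le\frac2{I_2}\int|f'|^2\approx0 .
\]
In the range between $I_1$ and $I_2$,
\[
\Bigl(\sum_{I_1<|i|\le I_2}|f_i|\Bigr)^2\le O(\log\Lambda)\,\mc D(f),
\]
where, by Parseval's identity,
\[
\mc D(f)\triangleq\sum_i|i|\,|f_i|^2=\iint\frac{|f(\zeta)-f(\zeta')|^2}{|\zeta-\zeta'|^2}.
\]

It remains to show that $\mc D(f)=O(\mc E(\chi))$. Fix $\zeta\in\mbb T$, and expand
\[
\frac{\tilde\Theta(\zeta')-\tilde\Theta(\zeta)}{\zeta'-\zeta}
\]
by changing one factor at a time. The term belonging to a retained factor $j$ is
\[
W_j(\zeta')\,E_j\,\frac{b_j(\zeta')-b_j(\zeta)}{\zeta'-\zeta}\,V_j .
\]
Here $W_j$ is the product of the earlier factors, and $V_j$ is an isometry independent of $\zeta'$. The squared Frobenius norm of this term integrates over $\zeta'$ to at most $p_j(\zeta)$.

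These terms are mutually orthogonal. Indeed, the scalar quotient is a multiple of the reproducing kernel $1/(1-\bar a_j\zeta')$. Every later term has the form $W_j\Pi_jG$ with $G$ analytic in the closed disc, and $E_j\Pi_j(a_j)=0$.

The squared Frobenius norm of the whole quotient therefore integrates to at most $\sum_jp_j(\zeta)$. The same bound holds with $\tilde\Theta^*$ in place of $\tilde\Theta$. Split $f(\zeta)-f(\zeta')$ into the change in $\chi$ and the change in the matrix. This yields
\[
\mc D(f)\le2\mc D(\chi)+2\sum_j\int|\chi|^2p_j .
\]
Lemma~\ref{lem:BD} gives $\mc D(\chi)=O(\deg\chi)$, which proves~\eqref{eq:claim}.

\emph{Step 5: summation.} A tip meets $\mc Q_l^+$ for at most seven values of $l$. By~\eqref{eq:tip}, the sum of $|\chi|^2$ over all the filters of Step~4 is $O(1)$ at every point of $\mbb T$. Since $\int p_j=1$, \eqref{eq:deg} now gives $\sum_\chi\mc E(\chi)=O(n)$. By~\eqref{eq:claim} and $ab\le(a^2+b^2)/2$, the $O(n)$ blocks $\mc Q_l$ contribute $O(n\log\Lambda)=O(n\log2n)$ in Proposition~\ref{prop:price}. Together with Steps~2 and~3, this proves the theorem. \hfill$\blacksquare$

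\subsection{Proof of Theorem~\ref{thm:low}}

Use the plant~\eqref{eq:casc}. It is reachable, and its eigenvalues $1/r_j$ exceed $1$. Keep $n$ fixed and let $\Lambda\to\infty$ through perfect squares. The $o(1)$ terms below depend only on $n$ and $\Lambda$.

For a bounded scalar sequence $h$, define $\mc Mh\in\mbb R^n$ by
\[
(\mc Mh)_j=\sum_{i\ge0}\mu_j(i)h(i),\qquad\mu_j(i)=(1-r_j)r_j^i .
\]
Each $\mu_j$ is a probability distribution. With a bounded input, and no disturbance from time $k$ onwards, the state is bounded if and only if
\begin{equation}\label{eq:avg}
x(k)=\mc M\bigl(u(k+\cdot)\bigr).
\end{equation}
The disjoint windows $\mc I_j=[\Lambda^{j-1/2},\Lambda^{j+1/2})$ satisfy
\begin{equation}\label{eq:win}
\mu_j(\mc I_j)=1-o(1),\qquad\mu_i(\mc I_j)=o(1)\quad(i\ne j).
\end{equation}

\emph{Part (i).} Let $L=\Lambda^{n+1/2}$ and $N\ge L+n+1$. Suppose that $u=Hx+F\mb w$ has finite price $\rho$. On the zero stream, the state is bounded for every $x_0$. So $A+BH$ has no eigenvalue outside the closed unit disc.

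We first determine the feedforward. Let $h$ be supported on $\{0,\dots,L-1\}$. By reachability, there are $n$ disturbances in the range of $B$ that take the state from $0$ to $\mc Mh$. Consider the stream that announces these disturbances at time $0$, followed by $Bh$, and is never revised. This stream is a forecast model by itself. The input $u\equiv0$ keeps the state bounded, so $\gamma=0$. The law must therefore give $u\equiv0$. At time $n$, this says that $F(Bh)=-H\mc Mh$.

Next take $x_0=0$. Let $\mc S$ consist of all streams with $\mb w(k)=Bh^k$, where $|h^k(i)|\le1$ and $h^k(i)=0$ for $i\ge L$. This is a forecast model, and $u(k)=-h^k(0)$ shows that $\gamma\le1$. Under the law, the total input $\sigma(k)=u(k)+h^k(0)$ obeys
\[
\sigma(k)=Hx(k)+\sum_{i<L}G_ih^k(i),
\]
where $G_i=1_{\{i=0\}}-\sum_jH_j\mu_j(i)$.

The closed-loop transfer function from the last sum to $\sigma$ is $S(z)=\sum_{a\ge0}S_az^{-a}=1/g(z)$ for $|z|>1$, with
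\[
g(z)=1-\sum_jH_j\frac{1-r_j}{1-r_jz}=\frac{\det(zI-A-BH)}{\det(zI-A)}.
\]
The values $h^k(i)$ may be chosen independently, so
\begin{equation}\label{eq:prod}
\rho+1\ge\Bigl(\sum_{a\ge0}|S_a|\Bigr)\Bigl(\sum_{i<L}|G_i|\Bigr).
\end{equation}

Put $z_0=\infty$ and $z_j=1+\Lambda^{-j-1/2}$ for $1\le j\le n$. Exactly $j$ eigenvalues of $A$ exceed $z_j$, and $\det(zI-A-BH)>0$ for $z>1$. Hence $g(z_j)$ has sign $(-1)^j$. Write $g_j=|g(z_j)|$, so that $g_0=1$. For $a\ge1$, the function $z^{-a}$ is monotone on $(1,\infty]$ and has variation at most $1$. With $S_0=1$, this gives
\begin{equation}\label{eq:S}
\sum_{a\ge0}|S_a|\ge1+\sum_{j=1}^n\Bigl(\frac1{g_j}+\frac1{g_{j-1}}\Bigr).
\end{equation}

At $z=z_j$, the fraction $(1-r_i)/(1-r_iz)$ is $1+o(1)$ for $i\le j$, and $o(1)$ for $i>j$. With $\|H\|_1=\sum_j|H_j|$, it follows that
\[
g_j+g_{j-1}=|g(z_j)-g(z_{j-1})|\le|H_j|+o(1)\|H\|_1 .
\]
Also $|G_0|\ge1-o(1)\|H\|_1$, and~\eqref{eq:win} gives $\sum_{i\in\mc I_j}|G_i|\ge|H_j|-o(1)\|H\|_1$. Therefore
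\begin{equation}\label{eq:G}
\sum_{i<L}|G_i|\ge(1-o(1))\Bigl(1+\sum_{j=1}^n(g_j+g_{j-1})\Bigr).
\end{equation}
The sums in~\eqref{eq:S} and~\eqref{eq:G} have $2n+1$ terms each, and corresponding terms are reciprocal. The Cauchy--Schwarz inequality and~\eqref{eq:prod} yield $\rho+1\ge(1-o(1))(2n+1)^2$.

\emph{Part (ii).} Take $x_0=0$. A \emph{kick} to mode $j$ at time $\tau_j$ is the forecast whose first entry is the $j$th unit vector and whose other entries are zero. Consider streams that are zero except for kicks to modes $n,n-1,\dots,j$ at times $\tau_n<\tau_{n-1}<\dots<\tau_j$. Such a stream and its frozen versions form a forecast model. We show that $\gamma\le1+o(1)$ for this model, once $\tau_n$ exceeds a threshold that depends only on the plant.

A policy that knows the model uses its first $n$ inputs to reach $x_i(n)=-r_i^{\tau_i+1-n}$ for $i\ge j$, and $x_i(n)=0$ for $i<j$. These inputs are arbitrarily small when $\tau_n$ is large. It then applies $u=0$. Every state component stays in $[-1,1]$, and each kick returns its mode exactly to zero.

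If an expected kick fails to occur, the stream has been frozen and no more kicks will come. By~\eqref{eq:win}, equation~\eqref{eq:avg} can then be solved by an input of size at most $1+o(1)$, constant on each window and zero elsewhere. This proves the bound on $\gamma$.

Now let a policy have price $\rho\le n$, since otherwise there is nothing to prove. On all these streams, its state is bounded and $|u|\le\rho'\triangleq(1+o(1))\rho$. On the zero stream it gives $u\equiv0$. Hence $x(\tau_n)=0$, and the first kick yields $x_n(\tau_n+1)\ge1-o(1)$.

Suppose that kicks to modes $n,\dots,j+1$ have been placed, and that
\[
x_{j+1}(k)\ge n-j-o(1),\qquad k=\tau_{j+1}+1 .
\]
Run the policy with no further kicks. Then~\eqref{eq:avg} holds at time $k$ and afterwards, so every state component has size at most $\rho'$ from then on.

Delaying $\mu_{j+1}$ by $i$ steps changes it by at most $2i\Lambda^{-j-1}$ in $\ell_1$. The mean of $\mu_j$ is at most $\Lambda^j$. Thus $\|\mu_{j+1}*\mu_j-\mu_{j+1}\|_1\le2/\Lambda$, and
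\[
\sum_{i\ge0}\mu_{j+1}(i)\,x_j(k+i)\ge x_{j+1}(k)-2\rho'/\Lambda .
\]
The left side is an average. So there is a time $\tau_j\ge k$ with $x_j(\tau_j)\ge n-j-o(1)$. Insert the kick to mode $j$ at that time. By causality, $x(\tau_j)$ is unchanged, and~\eqref{eq:casc} gives $x_j(\tau_j+1)\ge n-j+1-o(1)$.

After the last kick, $x_1\ge n-o(1)$. By~\eqref{eq:avg}, $\rho'\ge n-o(1)$, and hence $\rho\ge n-o(1)$. Taking $\Lambda$ large proves both parts. \hfill$\blacksquare$

\end{document}
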